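# The Optimal Cost Exponent for Multivariate Extrapolation under an Error Splitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Extrapolation estimates the continuum limit of a simulator from runs at several resolutions. We determine the smallest worst-case error attainable with a computational budget $C$, up to logarithmic factors. The simulator is assumed to equal a polynomial plus residual terms, each depending on a known subset of the $d$ discretisation parameters and bounded by a maximum of known monomials. The cost of a run is assumed to be a maximum of monomials in the reciprocal parameters. The optimal error is then $C^{-1/\kappa}$ up to logarithms, where $\kappa$ is the value of a $d$-round game that can be solved by linear programming. The lower bound covers all sequential and randomised methods, and one design, which depends only on the cost and the budget, attains the upper bound for every such error splitting. For some splittings the optimal error is $C^{-1}$ up to logarithms, while no sparse grid combination technique with a fixed index set improves on $C^{-4/(d+2)}$. The same game, with one more round, gives the optimal exponent for stochastic simulators whose noise splits in the same way.

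## 1 Introduction

A simulator for a continuum model usually has several accuracy controls, such as a time step, mesh widths and solver tolerances. Collect these in $\mathbf x\in(0,1]^d$, and write $f(\mathbf x)$ for the output and $c(\mathbf x)$ for the cost of a run. The quantity of scientific interest is the limit $f(\mathbf 0)$, which must be estimated from the runs that can be afforded.

Oates et al. (2025) treated this as a problem of Gaussian process regression. Oates, Howey and Karvonen (2026) then introduced *Sparse Probabilistic Richardson Extrapolation* (SPRE), which needs only as many runs as there are terms in an expansion of $f$. Their guarantees concern a fixed design shrunk towards $\mathbf 0$ by a common factor. If the residual of the expansion has order $a$ and $c(\mathbf x)=(x_1\cdots x_d)^{-1}$, the resulting error at budget $C$ is of order $C^{-a/d}$. The dimension therefore remains in the rate. They left open both a theory for allocating the budget and a common treatment of deterministic and stochastic simulators.

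Better rates are possible when more is known about the residual. Suppose it splits into terms indexed by subsets $u$ of the parameters, where the term for $u$ depends only on those parameters and is bounded by $\prod_{i\in u}x_i^a$. The combination technique (Smolyak, 1963; Griebel, Schneider and Zenger, 1992) then has error $C^{-a}$ up to logarithms. Multi-index Monte Carlo (Haji-Ali, Nobile and Tempone, 2016) is its stochastic counterpart. Such product bounds require mixed regularity, and for a complex simulator one can expect only some of them to hold. This raises the question: *given what is known about how the sources of error interact, what is the best rate that any method can achieve?*

We answer this question, up to logarithmic factors, when each residual term is bounded by a maximum of monomials and the cost is a maximum of reciprocal monomials. The answer is the value of a game. An adversary names the parameters one at a time, and a designer must fix the resolution of each as it is named. After every round, the residual term belonging to exactly the parameters named so far must be within tolerance. The designer pays for the final configuration. Theorem 1 shows that the cost of optimal play is the cost of optimal extrapolation. Under the same assumptions, this has four consequences:

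1. The polynomial part of the expansion has no effect on the exponent, and a single design is optimal up to logarithms for every splitting. For a suitable kernel, it also solves the SPRE design problem on the dyadic grid up to logarithms (Theorem 3).
2. Stochastic simulators with a split noise term obey the same law (Theorem 2).
3. If every interaction among $j$ parameters has order $ja$ and $c(\mathbf x)=(x_1\cdots x_d)^{-1}$, then the optimal rate is $C^{-a/H_d}$ up to logarithms, where $H_d=1+\frac12+\dots+\frac1d$ (Proposition 2).
4. Every combination technique with a fixed index set can miss the optimal exponent by a factor proportional to $d$ (Proposition 3).

Section 2 states the assumptions, defines the game and recalls two baselines. Section 3 contains the main results, Section 4 works through case studies, and Section 5 is a discussion. Proofs are in the Appendix.

## 2 Background

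### 2.1 Set-Up

#### 2.1.1 Notation

Let $[d]=\{1,\dots,d\}$. For $u\subseteq[d]$ let $\mathbf x_u=(x_i)_{i\in u}$. For $\boldsymbol\alpha\in\mathbb R^u$ let $\mathbf x^{\boldsymbol\alpha}=\prod_{i\in u}x_i^{\alpha_i}$ and $|\boldsymbol\alpha|=\sum_i|\alpha_i|$. For a finite set $A\subset[0,\infty)^d$ containing $\mathbf 0$, let $\mathcal P_A$ be the span of the $\mathbf x^{\boldsymbol\alpha}$ with $\boldsymbol\alpha\in A$. The *dyadic grid* is $\{1,\frac12,\frac14,\dots\}^d$.

The symbols $\lesssim$ and $\asymp$ hide constants that may depend on the model, including $d$, but not on $C$ or $f$. The budget $C$ is always assumed to be sufficiently large.

#### 2.1.2 Standing Assumptions on the Simulator

The cost of a run is
$$c(\mathbf x)=\max_{\boldsymbol\gamma\in\Gamma}\mathbf x^{-\boldsymbol\gamma},$$
where $\Gamma\subset[0,\infty)^d\setminus\{\mathbf 0\}$ is finite and, for each $i$, some $\boldsymbol\gamma\in\Gamma$ has $\gamma_i>0$. Up to constants, this includes both multiplicative and additive costs.

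A *splitting* $B$ assigns to each non-empty $u\subseteq[d]$ a finite set $B_u\subset[0,\infty)^u\setminus\{\mathbf 0\}$, with at least one $B_u$ non-empty. Its *envelopes* are $E_u(\mathbf x_u)=\max_{\boldsymbol\alpha\in B_u}\mathbf x^{\boldsymbol\alpha}$, with $E_u=0$ if $B_u$ is empty. The class $\mathcal F(A,B)$ consists of all simulators
$$f(\mathbf x)=p(\mathbf x)+\sum_{u}R_u(\mathbf x_u),\qquad p\in\mathcal P_A,\qquad |R_u|\le E_u, \tag{1}$$
so that $f(\mathbf 0)=p(\mathbf 0)$. The coefficients of $p$ are unrestricted, and the $R_u$ need not be continuous. An expansion with an unstructured residual, as in SPRE, is the case in which only $B_{[d]}$ is non-empty.

A *method* chooses runs in $(0,1]^d$, possibly sequentially and at random, with total cost at most $C$. It then returns an estimate $\hat f$. The minimax error is
$$e(C)=\inf_{\text{methods}}\ \sup_{f\in\mathcal F(A,B)}\mathbb E\,|\hat f-f(\mathbf 0)| .$$

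A *linear rule* has the form $\hat f=\sum_{\mathbf x}w(\mathbf x)f(\mathbf x)$ with finitely many non-zero weights. It is *exact* if it returns $p(\mathbf 0)$ for every $p\in\mathcal P_A$. Its *marginals* are $w^u(\mathbf z)=\sum_{\mathbf x:\mathbf x_u=\mathbf z}w(\mathbf x)$. By (1), the worst-case error of an exact rule is
$$\eta(w)=\sum_u\sum_{\mathbf z}|w^u(\mathbf z)|\,E_u(\mathbf z). \tag{2}$$

#### 2.1.3 The Cost Exponent

Given a tolerance $\varepsilon\in(0,1)$, write $x_i=\varepsilon^{\ell_i}$ and call $\ell_i\ge0$ the *level* of parameter $i$. Then $E_u\le\varepsilon$ exactly when $\boldsymbol\alpha\cdot\boldsymbol\ell_u\ge1$ for all $\boldsymbol\alpha\in B_u$. In these coordinates the game of Section 1 does not depend on $\varepsilon$.

A *word* $\sigma$ is a sequence of distinct elements of $[d]$, and $u(\sigma)$ is its set of letters. A *strategy* assigns to each word a vector $\boldsymbol\ell^\sigma\in[0,\infty)^{u(\sigma)}$, in such a way that appending a letter does not change the coordinates already present. A strategy is *admissible* if
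$$\boldsymbol\alpha\cdot\boldsymbol\ell^\sigma\ge1\quad\text{for every non-empty word }\sigma\text{ and every }\boldsymbol\alpha\in B_{u(\sigma)}.$$

**Definition 1 (Cost exponent).** The cost exponent of $B$ is
$$\kappa=\kappa(B)=\min_{\text{admissible strategies}}\ \ \max_{\sigma:\,u(\sigma)=[d]}\ \ \max_{\boldsymbol\gamma\in\Gamma}\ \boldsymbol\gamma\cdot\boldsymbol\ell^\sigma .$$

This is a feasible linear program with one level variable per non-empty word, and $0<\kappa<\infty$. Along any one word, at most $d$ of the $2^d-1$ residual terms are constrained. The configuration for which the designer pays may therefore be very inaccurate.

### 2.2 Scaled Designs

Multivariate Richardson extrapolation (Liem, Lü and Shih, 1995) and SPRE are analysed on designs $\{h\mathbf x_j\}_{j=1}^n$ with $h\to0$. Let $a$ be the smallest value of $|\boldsymbol\alpha|$ over all the $B_u$, and let $g=\max_{\Gamma}|\boldsymbol\gamma|$. The cost is of order $h^{-g}$, and by (2) a fixed exact rule has error $O(h^a)$.

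No estimator does better from these data. To see this, take a minimising $\boldsymbol\alpha$ and put $\varepsilon=\min_j(h\mathbf x_j)^{\boldsymbol\alpha}$. The simulators $\pm(\varepsilon-\varepsilon\mathbb 1[\mathbf x^{\boldsymbol\alpha}\ge\varepsilon])$ belong to $\mathcal F(A,B)$ and vanish on the design. Scaled designs thus have cost exponent $g/a$.

### 2.3 The Combination Technique

Choose a decreasing sequence of resolutions for each parameter, so that runs are indexed by $\mathbf m\in\mathbb N_0^d$. Let $\Delta_i$ be the backward difference in $m_i$, taken to be the identity at $m_i=0$. A *combination technique* is a rule
$$\hat f=\sum_{\mathbf m\in I}\Delta_1\cdots\Delta_d f(\mathbf m), \tag{3}$$
where $I\subset\mathbb N_0^d$ is finite, non-empty, downward closed and independent of the data. This includes the anisotropic and truncated variants.

For the *product splitting* $E_u=\prod_{i\in u}x_i^a$ with $c(\mathbf x)=(x_1\cdots x_d)^{-1}$, a simplex $I$ gives error $\lesssim C^{-a}(\log C)^{(d-1)(1+a)}$ (Griebel et al., 1992; Reisinger, 2013).

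## 3 Methods

### 3.1 The Cheapest-First Design

List the dyadic grid in order of increasing cost, and let $X_C$ be the longest initial segment with total cost at most $C$. This design does not depend on $A$ or $B$. The splitting enters only through the weights, which can be computed by minimising (2) over exact rules on $X_C$. The following example shows how good weights can differ from those of (3).

**Example 1 (Three parameters).** Let $A=\{\mathbf 0\}$ and $c(\mathbf x)=(x_1x_2x_3)^{-1}$. Let the non-zero envelopes be $E_{\{1,2\}}=x_1x_2$ and $E_{\{1,3\}}=E_{\{2,3\}}=x_3$. A single run with error $\varepsilon$ costs at least $\varepsilon^{-2}$. With $F(\mathbf m)=f(2^{-m_1},2^{-m_2},2^{-m_3})$, consider instead
$$\hat f=F(0,0,L)-F(0,0,0)+\sum_{j=0}^{L}F(j,L-j,0)-\sum_{j=1}^{L}F(j,L+1-j,0).$$
The marginals on $\{1,3\}$ and $\{2,3\}$ are unit masses at $(0,L)$. The marginal on $\{1,2\}$ is supported where $m_1+m_2\ge L$. The error is therefore at most $(2L+3)2^{-L}$, at cost $O(L2^L)$.

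### 3.2 The Optimal Convergence Rate

Write
$$r_\kappa(C)=C^{-1/\kappa}(\log C)^{(d-1)(1+1/\kappa)}.$$
Our main result is proved in Appendix A.2.

**Theorem 1 (Optimal rate of extrapolation).** *Under the assumptions of Section 2.1.2,*
$$\underbrace{C^{-1/\kappa}}_{\text{limit for all methods}}\ \le\ e(C)\ \lesssim\ \underbrace{r_\kappa(C)}_{\text{attained on }X_C},$$
*where $\kappa=\kappa(B)$. The upper bound is attained by an exact linear rule supported on $X_C$.*

Sequential design, randomisation and nonlinear estimation can thus improve the worst-case error by at most a power of $\log C$.

The two bounds come from the two players. A strategy for the adversary is a decision tree, and its leaves define a simulator that vanishes on every affordable run. A strategy for the designer supplies $d!$ configurations, each of which controls only one chain of residual terms. The main work is to turn these into a single rule that controls all the terms at once. We do this by spreading signed weights over the convex hull of the $d!$ level vectors, using partial fractions to make all the marginals compatible.

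The logarithmic factor is the one from the classical bound in Section 2.3. For deterministic methods it cannot be reduced in general (Appendix A.3).

**Proposition 1 (Sharpness of the logarithm).** *For the product splitting with $c(\mathbf x)=(x_1\cdots x_d)^{-1}$, we have $\kappa=1/a$, and every deterministic sequential method has worst-case error $\gtrsim r_\kappa(C)$.*

**Remark 1 (Negative exponents).** A solver tolerance $x_2$ incurred at every step of size $x_1$ suggests an envelope such as $x_2/x_1$. The proof of Theorem 1 uses the signs of the exponents in $B$ only to ensure that an admissible strategy exists. Whenever one exists, the theorem also holds with negative exponents, the estimand being $p(\mathbf 0)$.

### 3.3 Stochastic Simulators

Suppose now that a run with random seed $\omega$ returns
$$Y(\mathbf x,\omega)=f(\mathbf x)+\sum_{u\subseteq[d]}Z_u(\mathbf x_u,\omega),\qquad f\in\mathcal F(A,B). \tag{4}$$
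Each $Z_u(\mathbf x_u,\cdot)$ has mean zero and standard deviation at most $N_u(\mathbf x_u)=\max_{\boldsymbol\beta\in G_u}\mathbf x^{\boldsymbol\beta}$. Here $G_u\subset[0,\infty)^u$ is a known finite set, and both $u=\emptyset$ and $\boldsymbol\beta=\mathbf 0$ are allowed. Seeds are independent and identically distributed. A method may reuse a seed at several configurations. It pays $c(\mathbf x)$ for each run and observes only the outputs.

It is known that the sample size can be viewed as a further discretisation parameter (see Tempone and Wolfers, 2017). Let $x_0^{-2}$ be the number of seeds averaged, and define a problem on the coordinates $\{0,1,\dots,d\}$ by
$$B^+_u=B_u,\qquad B^+_{\{0\}\cup u}=\{1\}\times G_u,\qquad \Gamma^+=\{2\}\times\Gamma .$$
Let $\kappa^+$ be its cost exponent. This reduction loses nothing in the exponent (Appendix A.4).

**Theorem 2 (Optimal rate for stochastic simulators).** *Let $e^+(C)$ be the minimax root mean squared error for estimating $f(\mathbf 0)$, over all simulators of the form (4) and all sequential randomised methods with budget $C$. Then*
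$$\tfrac14(16C)^{-1/\kappa^+}\le e^+(C)\lesssim C^{-1/\kappa^+}(\log C)^{d(1+1/\kappa^+)}.$$

### 3.4 Implementational Detail

**Kernel and experimental design.** SPRE predicts $f(\mathbf 0)$ by universal kriging with mean space $\mathcal P_A$, and selects the design by minimising the predictive variance subject to the budget. A splitting suggests the kernel
$$k_B(\mathbf x,\mathbf x')=\sum_uE_u(\mathbf x_u)^2\,\mathbb 1[\mathbf x_u=\mathbf x'_u].$$
For a design $X$, the kriging weights minimise $\sum_{\mathbf x,\mathbf x'}w(\mathbf x)w(\mathbf x')k_B(\mathbf x,\mathbf x')$ over exact rules on $X$. Let $\mu_X$ be the resulting estimate and $s_X^2$ the minimum, with $s_X=\infty$ if there is no exact rule. These are the posterior mean and variance of SPRE whenever its matrices are invertible.

**Theorem 3 (Cost-constrained design for SPRE).** *Use the kernel $k_B$, and let $X$ range over subsets of the dyadic grid with total cost at most $C$. Then*
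$$C^{-1/\kappa}(\log C)^{-d/2}\lesssim\min_Xs_X\le s_{X_C}\lesssim r_\kappa(C).$$
*Moreover, $|\mu_X-f(\mathbf 0)|\lesssim(\log C)^{d/2}s_X$, uniformly over $f\in\mathcal F(A,B)$ and over all such $X$ with $s_X<\infty$.*

Minimising the posterior variance therefore gives a minimax estimator up to logarithms. The error bars become valid for the whole class after a logarithmic inflation. The proof is in Appendix A.5.

**Learning $A$ and $B$.** Suppose that $f$ is only known to belong to one of finitely many classes $\mathcal F(A^j,B^j)$. Run $X_C$, and discard every class that contains no interpolant of the data. From the remaining classes take one with the smallest cost exponent, and report the value at $\mathbf 0$ of any interpolant in it. Put $\kappa_*=\max_{j,k}\kappa(B^j\cup B^k)$, where the union is taken for each $u$.

**Theorem 4 (Unknown splitting).** *Over the union of the classes, every method has worst-case error at least $\frac12C^{-1/\kappa_*}$. For each $j$, the method just described has error $\lesssim r_{\bar\kappa_j}(C)$ on $\mathcal F(A^j,B^j)$, where $\bar\kappa_j=\min\{\kappa_*,2\kappa(B^j)\}$.*

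The proof, in Appendix A.6, uses the standard reduction to pairs of classes (cf. Cai and Low, 2004). The factor 2 can occur. With $c(\mathbf x)=(x_1x_2)^{-1}$, the splittings $E_{\{1,2\}}=x_1$ and $E_{\{1,2\}}=x_2$ each have exponent 1, while their union has exponent 2.

## 4 Case Studies

These case studies are analytical. In Sections 4.1 and 4.2 the cost is $c(\mathbf x)=(x_1\cdots x_d)^{-1}$. The table compares cost exponents for this cost, and smaller values are better.

| Residual | Scaled design | Optimal |
|---|---|---|
| Unstructured, of order $a$ | $d/a$ | $d/a$ |
| Interactions of $j$ parameters have order $ja$ | $d/a$ | $H_d/a$ |
| Product splitting | $d/a$ | $1/a$ |
| Paired parameters | $d/2$ | $1$ |

### 4.1 Graded Interactions

If the only non-zero envelope is $E_{[d]}=\max_ix_i^a$, then every level must be at least $1/a$, and $\kappa=d/a$. The rate obtained for SPRE is therefore optimal when nothing more is known. The situation changes when larger interactions are known to be of higher order.

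**Proposition 2 (Harmonic law).** *Let $0<a_1\le\dots\le a_d$ and $E_u=\max_{i\in u}x_i^{a_{|u|}}$ for all $u$. Then $\kappa=\sum_{j=1}^d1/a_j$. In particular, $a_j=ja$ gives $\kappa=H_d/a\le(1+\log d)/a$.*

No product bound is assumed here. Each interaction need only be small when all of its parameters are small.

### 4.2 Paired Parameters

Let $d$ be even, and group the parameters into the pairs $\{2j-1,2j\}$. If $u$ contains no whole pair, set $E_u=0$. Otherwise let $E_u$ be the product of $x_{2j-1}x_{2j}$ over the pairs contained in $u$. This describes modules whose errors are products of two errors, with coefficients that depend boundedly on parameters of the other modules.

**Proposition 3 (Suboptimality of the combination technique).** *This splitting has $\kappa=1$, so $e(C)\lesssim C^{-1}(\log C)^{2(d-1)}$. Every rule of the form (3) with cost at most $C$ has worst-case error at least $C^{-4/(d+2)}$, even when $A=\{\mathbf 0\}$.*

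Optimising the index set and the grids therefore cannot recover Theorem 1. Propositions 2 and 3 are proved in Appendix A.7.

### 4.3 Multilevel and Multi-Index Monte Carlo

As a check on Theorem 2, take $E_u=\prod_{i\in u}x_i^{a_i}$, $N_u=\prod_{i\in u}x_i^{b_i}$ and $c(\mathbf x)=\mathbf x^{-\boldsymbol\gamma}$, with $a_i>0$ and $0\le b_i\le a_i$.

If $0$ is named first, the designer must pay at least 2, and does so by playing $\ell_0=1$ followed by zeros. If $i\ne0$ is named first, the levels $\ell_i=1/a_i$ and $\ell_0=1-b_i/a_i$, with all others zero, are admissible. Conversely, naming $i$ and then $0$ forces a payment of at least $2+(\gamma_i-2b_i)\ell_i$ with $\ell_i\ge1/a_i$. Hence
$$\kappa^+=2+\max_i\frac{(\gamma_i-2b_i)_+}{a_i}.$$
This is the exponent of multi-index Monte Carlo (Haji-Ali et al., 2016), and for $d=1$ it is that of multilevel Monte Carlo (Giles, 2015).

## 5 Discussion

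For error models of the form (1), the optimal exponent is determined by which parameters each residual term depends on and by how that term is bounded. Sparsity of the polynomial part affects only the constants. Definition 1 lets an analyst compute in advance whether a sharper bound on some residual term would improve the exponent.

**Related Work.** For deterministic methods and symmetric convex classes, the optimality of non-sequential linear rules goes back to Smolyak and to Bakhvalov (1971). That principle does not identify the rate.

Combination weights for a given finite design have been optimised by Hegland, Garcke and Challis (2007) and by Harding et al. (2014). Muñoz-Echániz and Reisinger (2026) combine coordinatewise extrapolation with a product splitting, and the last step of Lemma 4 uses the same device. Haji-Ali et al. (2016) optimise index sets and comment on partial mixed regularity. Creutzig et al. (2009) give lower bounds for particular stochastic problems.

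Without constraints on the support, consistent marginals can be realised by a signed measure (Gladkov, Kolesnikov and Zimin, 2020). The difficulty in Theorem 1 is to keep the support within the budget. We are not aware of an earlier formula for the optimal exponent under a general splitting.

**Future Research Directions.** Our constants may grow quickly with $d$, and we have not assessed performance at moderate budgets. The exact power of the logarithm for each splitting remains open.

The restriction to maxima of monomials is also essential. With $E_u=\min_{i\in u}x_i$ and $c(\mathbf x)=(x_1\cdots x_d)^{-1}$, the game has value 1. However, the simulator $\varepsilon\prod_i(1-\mathbb 1[x_i>\varepsilon])$ shows that the exponent is at least $d$. Such envelopes will need a different invariant.

## Appendix A: Proofs

### A.1 Definitions and Technical Lemmas

Lemma 1 supplies the lower bounds in the four theorems. Lemmas 2–4 construct the weights for the upper bounds.

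#### A.1.1 The Adversary's Simulator

**Lemma 1 (A simulator that vanishes on cheap runs).** *For each $\varepsilon\in(0,1)$ there are sets $D_u\subseteq(0,1]^u$, with $E_u>\varepsilon$ on $D_u$, such that*
$$\varphi_\varepsilon(\mathbf x)=\varepsilon-\varepsilon\sum_u\mathbb 1[\mathbf x_u\in D_u]$$
*vanishes whenever $c(\mathbf x)<\varepsilon^{-\kappa}$. In particular, $\pm\varphi_\varepsilon\in\mathcal F(A,B)$ and $\varphi_\varepsilon(\mathbf 0)=\varepsilon$.*

*Proof.* Write $x_i=\varepsilon^{\ell_i}$. Call $\boldsymbol\ell_u$ *unsafe* if $\boldsymbol\alpha\cdot\boldsymbol\ell_u<1$ for some $\boldsymbol\alpha\in B_u$, and *safe* otherwise. The empty vector is safe. Set $V_u=\infty$ on unsafe vectors. On safe vectors define, by downward induction on $u$,
$$V_{[d]}(\boldsymbol\ell)=\max_{\boldsymbol\gamma\in\Gamma}\boldsymbol\gamma\cdot\boldsymbol\ell,\qquad V_u(\boldsymbol\ell_u)=\max_{i\notin u}\ \inf_{\ell_i\ge0}V_{u\cup\{i\}}(\boldsymbol\ell_u,\ell_i).$$
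We have $V_\emptyset\ge\kappa$. Otherwise the designer could answer every letter with a level that keeps $V$ below $\kappa$. This would be an admissible strategy with value less than $\kappa$.

Given $\boldsymbol\ell\in[0,\infty)^d$, build a path of subsets starting at $u=\emptyset$. While $\boldsymbol\ell_u$ is safe and $u\ne[d]$, add to $u$ the smallest index attaining the maximum in $V_u(\boldsymbol\ell_u)$. The value $V_u(\boldsymbol\ell_u)$ does not decrease along the path, so it is always at least $\kappa$. If $\max_\Gamma\boldsymbol\gamma\cdot\boldsymbol\ell<\kappa$, the path therefore cannot end at a safe vector. It ends at exactly one $u$, and $\boldsymbol\ell_u$ is unsafe.

A path that ends at $u$ reads only the coordinates in $u$. So the event that it ends at $u$ with $\boldsymbol\ell_u$ unsafe is determined by $\mathbf x_u$. Let $D_u$ be the set of such $\mathbf x_u$. ∎

#### A.1.2 Partial Fractions

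Let $\mathcal H$ be a finite set of non-zero, pairwise non-proportional linear forms on a finite-dimensional real vector space. A *basis* is a subset $b\subseteq\mathcal H$ that is a basis of the dual space, and its *fraction* is $[b]=1/\prod_{g\in b}g$. Let $\mathcal R(\mathcal H)$ be the span of these fractions.

For $h\in\mathcal H$ put $\operatorname{Res}_h\rho=(h\rho)|_{h=0}$. Note that $\operatorname{Res}_h[b]=0$ if $h\notin b$. The next lemma is part of the deletion–restriction sequence for hyperplane arrangements (Orlik and Terao, 1992, Chapter 3). We include the standard argument for completeness.

**Lemma 2 (Removing a pole).** *If $\rho\in\mathcal R(\mathcal H)$ and $\operatorname{Res}_h\rho=0$, then $\rho\in\mathcal R(\mathcal H\setminus\{h\})$.*

*Proof.* Order $\mathcal H$ so that $h$ is largest. Call a basis $b$ *reduced* if no $q\in\mathcal H$ lies in the span of the elements of $b$ that are larger than $q$.

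Reduced fractions span $\mathcal R(\mathcal H)$. Indeed, if $q=\sum_{g\in b,\,g>q}c_gg$, then
$$[b]=\sum_{g:\,c_g\ne0}c_g\,[(b\setminus\{g\})\cup\{q\}].$$
Each set on the right is a basis with a smaller sum of positions in the order, so repeated rewriting terminates.

Group the forms in $\mathcal H\setminus\{h\}$ according to whether their restrictions to $\{h=0\}$ are proportional. Let $\mathcal H''$ consist of the restrictions of the smallest form in each group, with the inherited order. Suppose that $b$ is reduced and contains $h$.

- Each $g\in b\setminus\{h\}$ is the smallest in its group, since a smaller member would lie in the span of $g$ and $h$.
- The restriction of $b\setminus\{h\}$ is a reduced basis of $\mathcal H''$, since a violating relation would lift to one for $b$ on adding a multiple of $h$.

Thus $\operatorname{Res}_h$ sends the fractions of distinct reduced bases containing $h$ to the fractions of distinct reduced bases of $\mathcal H''$.

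It follows by induction on $|\mathcal H|$ that reduced fractions are linearly independent, the case $\mathcal H=\emptyset$ being trivial. In a vanishing combination, applying $\operatorname{Res}_h$ shows that the bases containing $h$ have zero coefficients. The remaining bases are reduced for $\mathcal H\setminus\{h\}$, so their coefficients vanish too.

Finally, expand $\rho$ in reduced fractions. Since $\operatorname{Res}_h\rho=0$, independence for $\mathcal H''$ shows that no basis containing $h$ occurs. ∎

#### A.1.3 Gluing Marginals

For $S\subseteq u$ with $|S|=s$, and points $\mathbf p_0,\dots,\mathbf p_s\in\mathbb R^u$, define the *simplex functional of order $s$* on smooth functions by
$$F\mapsto\int(\partial_SF)\Big(\sum_{j=0}^s\lambda_j\mathbf p_j\Big)\,\mathrm d\lambda_1\cdots\mathrm d\lambda_s,\qquad \partial_S=\prod_{i\in S}\partial_i .$$
The integral is over $\lambda_j\ge0$ with $\sum_{j=0}^s\lambda_j=1$. For $s=0$ the functional is evaluation at $\mathbf p_0$. These functionals also underlie Kergin interpolation (Micchelli, 1980).

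**Lemma 3 (Gluing).** *Given a strategy, let $\Lambda_u=\{\boldsymbol\ell^\sigma:u(\sigma)=u\}$. For each non-empty $u$ there is a linear combination $T_u$ of simplex functionals, of order at most $|u|-1$ and with vertices in $\Lambda_u$, such that $T=T_{[d]}$ satisfies $T(1)=1$ and*
$$T(F)=T_u(F)\quad\text{for every smooth }F\text{ that depends only on }\boldsymbol\ell_u .$$

*Proof.* **Step 1: passing to rational functions.** For a combination $U$ of simplex functionals on $\mathbb R^u$, let $\hat U(t,\boldsymbol\xi)$ be its value on $\boldsymbol\ell\mapsto(t-\boldsymbol\xi\cdot\boldsymbol\ell)^{-1}$, for $t$ large. Write $\xi_S=\prod_{i\in S}\xi_i$. Then
$$\partial_S(t-\boldsymbol\xi\cdot\boldsymbol\ell)^{-1}=s!\,\xi_S\,(t-\boldsymbol\xi\cdot\boldsymbol\ell)^{-s-1}.$$
The Hermite–Genocchi formula, applied to $y\mapsto1/y$, gives $s!\int(\sum_j\lambda_jy_j)^{-s-1}\,\mathrm d\lambda=1/\prod_jy_j$ for positive $y_j$. A simplex functional therefore has transform
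$$\frac{\xi_S}{\prod_{j=0}^s(t-\boldsymbol\xi\cdot\mathbf p_j)}. \tag{5}$$

On $\mathbb R\times\mathbb R^u$ consider the forms
$$\mathcal H_u=\{\xi_i:i\in u\}\cup\{t-\boldsymbol\xi\cdot\mathbf p:\mathbf p\in\Lambda_u\}.$$
A basis consists of the $\xi_i$ with $i\in u\setminus S$, for some $S$, together with $|S|+1$ forms of the second kind. By (5), $\xi_u[b]$ is then the transform of a simplex functional of order $|S|$ with vertices in $\Lambda_u$. The order is at most $|u|-1$ if $b$ contains some $\xi_i$.

Write $\operatorname{Res}_i$ for $\operatorname{Res}_{\xi_i}$. Since $\xi_{u\setminus\{i\}}\operatorname{Res}_i\rho=(\xi_u\rho)|_{\xi_i=0}$, these operations commute.

**Step 2: prescribing residues.** Put $\rho_\emptyset=1/t$. By induction on $|u|$ we construct $\rho_u\in\mathcal R(\mathcal H_u)$, using only bases that contain some $\xi_i$, such that
$$\operatorname{Res}_i\rho_u=\rho_{u\setminus\{i\}}\quad\text{for all }i\in u. \tag{6}$$

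Start from $\rho=0$ and treat the elements $i\in u$ in increasing order. Suppose that $\operatorname{Res}_j\rho=\rho_{u\setminus\{j\}}$ already holds for all $j\in u$ with $j<i$. Put
$$\nu=\rho_{u\setminus\{i\}}-\operatorname{Res}_i\rho .$$
Let $\mathcal H'$ be the set of restrictions to $\{\xi_i=0\}$ of the forms in $\mathcal H_u\setminus\{\xi_i\}$. Distinct elements of $\mathcal H'$ are non-proportional. Appending $i$ to a word shows that every point of $\Lambda_{u\setminus\{i\}}$ is the projection of a point of $\Lambda_u$. Hence $\mathcal H_{u\setminus\{i\}}\subseteq\mathcal H'$, and so $\nu\in\mathcal R(\mathcal H')$.

For $j\in u$ with $j<i$, commutation and the induction hypothesis give
$$\operatorname{Res}_j\nu=\rho_{u\setminus\{i,j\}}-\operatorname{Res}_i\rho_{u\setminus\{j\}}=0 .$$
Applying Lemma 2 once for each such $j$, we can write $\nu$ as a combination of fractions of $\mathcal H'$ that involve no $\xi_j$ with $j<i$.

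In each of these fractions, replace every form by a preimage in $\mathcal H_u$, and divide by $\xi_i$. The preimages together with $\xi_i$ form a basis. We obtain $\tilde\nu\in\mathcal R(\mathcal H_u)$ with $\operatorname{Res}_i\tilde\nu=\nu$ and $\operatorname{Res}_j\tilde\nu=0$ for $j<i$. Replacing $\rho$ by $\rho+\tilde\nu$ establishes (6) for $i$ and preserves it for the earlier indices. After the last index, set $\rho_u=\rho$.

**Step 3: returning to functionals.** By Step 1 there is a combination $T_u$ of the required type with $\hat T_u=\xi_u\rho_u$. By (6), setting $\xi_i=0$ for all $i\notin u$ turns $\hat T$ into $\hat T_u$.

Expanding in powers of $1/t$ shows that $T$ and $T_u$ agree on $(\boldsymbol\xi_u\cdot\boldsymbol\ell_u)^n$ for all $\boldsymbol\xi_u$ and $n$. They therefore agree on all polynomials in $\boldsymbol\ell_u$. Polynomials are dense in $C^d$ of a compact box, so they agree on all smooth functions of $\boldsymbol\ell_u$. Finally, $\hat T(t,\mathbf 0)=1/t$ gives $T(1)=1$. ∎

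#### A.1.4 Weights on the Dyadic Grid

**Lemma 4 (Dyadic weights).** *There is a constant $K$ such that, for every $L\ge1$, there is an exact rule $w$ on the dyadic grid that is supported where $c(\mathbf x)\le K2^{\kappa L}$ and has $\eta(w)\le KL^{d-1}2^{-L}$.*

*Proof.* Apply Lemma 3 to an optimal strategy, and let $P_u$ be the convex hull of $\Lambda_u$. The constraints in Definition 1 are linear. Hence $\boldsymbol\alpha\cdot\boldsymbol\ell\ge1$ on $P_u$ for $\boldsymbol\alpha\in B_u$, and $\boldsymbol\gamma\cdot\boldsymbol\ell\le\kappa$ on $P_{[d]}$ for $\boldsymbol\gamma\in\Gamma$.

Fix a smooth function $\psi$ with compact support in $(0,2)$ and $\sum_{j\in\mathbb Z}\psi(j-y)=1$ for all $y$. For example, convolve $\mathbb 1_{[0,1]}$ with a smooth density supported in $(0,1)$. For $\mathbf m\in\mathbb Z^d$ define
$$v(\mathbf m)=T\Big(\boldsymbol\ell\mapsto\prod_{i=1}^d\psi(m_i-L\ell_i)\Big).$$
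If $v(\mathbf m)\ne0$, then $\mathbf m\in LP_{[d]}+(0,2)^d$. Thus $2^{-\mathbf m}$ is a dyadic configuration with cost $\lesssim2^{\kappa L}$.

The partition of unity and Lemma 3 give $\sum_{\mathbf m}v(\mathbf m)=1$ and
$$v^u(\mathbf m_u)=T_u\Big(\boldsymbol\ell_u\mapsto\prod_{i\in u}\psi(m_i-L\ell_i)\Big).$$
So $v^u$ is supported in $LP_u+(0,2)^u$, where $E_u(2^{-\mathbf m_u})\lesssim2^{-L}$. The functional $T_u$ takes at most $d-1$ derivatives, and each contributes a factor $L$. At any point, at most $2^d$ of the differentiated products are non-zero. Hence $\sum_{\mathbf m_u}|v^u(\mathbf m_u)|\lesssim L^{d-1}$.

It remains to make the rule exact. Let $\tau_i$ be the operator that replaces the argument $x_i$ by $x_i/2$, let $A_i=\{\alpha_i:\boldsymbol\alpha\in A\}\setminus\{0\}$, and put
$$Q=\prod_{i=1}^d\prod_{a\in A_i}\frac{\tau_i-2^{-a}}{1-2^{-a}} .$$
Then $Q$ fixes constants and annihilates $\mathbf x^{\boldsymbol\alpha}$ for every $\boldsymbol\alpha\in A\setminus\{\mathbf 0\}$. Also $QR_u$ depends only on $\mathbf x_u$, and $|QR_u|\lesssim E_u$. The rule $\sum_{\mathbf m}v(\mathbf m)(Qf)(2^{-\mathbf m})$ is therefore exact, with worst-case error $\lesssim L^{d-1}2^{-L}$. Since $Q$ halves each coordinate a bounded number of times, every run still costs $\lesssim2^{\kappa L}$. ∎

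### A.2 Proof of Theorem 1

*Lower bound.* Let $\varepsilon<C^{-1/\kappa}$. By Lemma 1, every run of cost at most $C$ returns zero for both $\varphi_\varepsilon$ and $-\varphi_\varepsilon$. The estimate has the same distribution in the two cases, while the limits are $\pm\varepsilon$. One of the two expected errors is thus at least $\varepsilon$. Let $\varepsilon$ increase to $C^{-1/\kappa}$.

*Upper bound.* For $M\ge2$, let $X(M)$ be the set of dyadic points with $c(\mathbf x)\le M$. Each coordinate takes $\lesssim\log M$ values on $X(M)$, so
$$|X(M)|\lesssim(\log M)^d,\qquad\sum_{\mathbf x\in X(M)}c(\mathbf x)\lesssim M(\log M)^{d-1}. \tag{7}$$
For the second bound, use $c(\mathbf x)\le\sum_\Gamma\mathbf x^{-\boldsymbol\gamma}$. For each $\boldsymbol\gamma$, sum first over a coordinate with $\gamma_i>0$. This is a geometric sum whose terms are at most $M$.

By (7), $X_C\supseteq X(M)$ for some $M\asymp C(\log C)^{-(d-1)}$. Apply Lemma 4 with $K2^{\kappa L}=M$. The resulting rule is supported on $X_C$ and has error $\lesssim(\log C)^{d-1}M^{-1/\kappa}\asymp r_\kappa(C)$. ∎

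### A.3 Proof of Proposition 1

The first parameter named needs level at least $1/a$. Giving it exactly this level, and all others level zero, is admissible. Hence $\kappa=1/a$.

Let $\mathcal N_L=\{\mathbf m\in\mathbb N_0^d:|\mathbf m|=L\}$, which has $\asymp L^{d-1}$ elements. For $\mathcal N\subseteq\mathcal N_L$ put
$$f_{\mathcal N}(\mathbf x)=2^{-aL}\sum_{\mathbf m\in\mathcal N}\prod_{i=1}^d\big(1-\mathbb 1[m_i>\ell_i]\big),\qquad\text{where here }\ell_i=-\log_2x_i .$$
Expanding the product gives a decomposition into a constant and terms $R_u$, with
$$|R_u|\le2^{-aL}\,\#\{\mathbf m\in\mathcal N_L:m_i>\ell_i\text{ for all }i\in u\}.$$
Put $y=L-\sum_{i\in u}\ell_i$. The count is zero if $y\le0$ and at most $(y+1)^{d-1}$ otherwise. Since $2^{-aL}=2^{-ay}E_u$, we obtain $|R_u|\le K_1E_u$ for a constant $K_1$. Thus $\pm f_{\mathcal N}/K_1\in\mathcal F(A,B)$.

The summand for $\mathbf m$ is non-zero at $\mathbf x$ only if $\mathbf m\le\boldsymbol\ell$. In that case say that the run $\mathbf x$ *detects* $\mathbf m$. A run detects nothing unless $y'=|\boldsymbol\ell|-L\ge0$. It then detects at most $(y'+1)^{d-1}\le K_22^{y'}=K_22^{-L}c(\mathbf x)$ indices.

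Take the least $L$ with $K_22^{-L}C\le|\mathcal N_L|/2$, so that $2^L\asymp C(\log C)^{-(d-1)}$. Apply the method to the zero simulator, and let $\mathcal N$ be the set of undetected indices. Then $|\mathcal N|\ge|\mathcal N_L|/2$, and the method sees only zeros on $\pm f_{\mathcal N}/K_1$. Its worst-case error is at least $2^{-aL}|\mathcal N|/K_1\gtrsim r_\kappa(C)$. ∎

### A.4 Proof of Theorem 2

*Upper bound.* For dyadic $x_0$, let $\bar Y(x_0,\mathbf x)$ be the average of $Y(\mathbf x,\cdot)$ over the first $x_0^{-2}$ seeds. This costs $x_0^{-2}c(\mathbf x)$, which is the cost function for $\Gamma^+$. The average of $Z_u$ is a random function of $(x_0,\mathbf x_u)$ whose $L^2$ norm is at most $x_0N_u(\mathbf x_u)$. That is the envelope of $B^+_{\{0\}\cup u}$.

Apply to $\bar Y$ the rule $w$ of Theorem 1 for $(\{0\}\times A,B^+,\Gamma^+)$. By Minkowski's inequality, its root mean squared error is at most $\eta(w)$. This gives the stated bound, since the dimension is now $d+1$.

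*Lower bound.* Put $M=16C$ and $\varepsilon=M^{-1/\kappa^+}$. Apply Lemma 1 to $B^+$ and separate the terms that involve $x_0$:
$$\varphi_\varepsilon(x_0,\mathbf x)=f(\mathbf x)+\sum_{u\subseteq[d]}g_u(x_0,\mathbf x_u).$$
Here $f\in\mathcal F(A,B)$, $f(\mathbf 0)=\varepsilon$, and $|g_u|\le\varepsilon\,\mathbb 1[x_0N_u>\varepsilon]$. Let a seed be a sequence $\zeta_0,\zeta_1,\dots$ of independent standard normal variables, and define
$$Z_u(\mathbf x_u)=\tfrac12\sum_{j\ge0}\zeta_j\,2^jg_u(2^{-j},\mathbf x_u).$$
The sum is finite. Its variance is at most $\frac14\sum_{j:2^j\varepsilon<N_u}4^j\varepsilon^2\le N_u^2/3$. So $Y_0=\sum_uZ_u$ and $Y_1=f+\sum_uZ_u$ both have the form (4), with limits $0$ and $\varepsilon$.

Consider one seed run on a fixed finite set of configurations, whose largest cost is $c_*\le C$. Choose $j\ge0$ with $M/4\le4^jc_*<M$. By Lemma 1, $f=-\sum_ug_u(2^{-j},\cdot)$ on this set. There, $Y_1$ is obtained from $Y_0$ by replacing $\zeta_j$ with $\zeta_j-2^{1-j}$. The Kullback–Leibler divergence between the two laws of the outputs is therefore at most
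$$\tfrac12\,4^{1-j}\le8c_*/M. \tag{8}$$

Now consider a sequential method, which makes at most $C$ runs. Given the past, the next output is Gaussian under both simulators, possibly degenerate, and has the same variance under both. This variance and the difference of the means depend only on the configurations used with the current seed, including the new one. The conditional divergence thus equals the increase in the fixed-design divergence for that seed.

By the chain rule, the divergence between the two transcripts is the expected sum, over seeds, of the final fixed-design divergences. By (8) this is at most $8C/M=1/2$. Pinsker's inequality bounds the total variation distance by $1/2$. Hence
$$\mathbb E_0|\hat f|+\mathbb E_1|\hat f-\varepsilon|\ge\varepsilon/2,$$
and one of the two root mean squared errors is at least $\varepsilon/4$. ∎

### A.5 Proof of Theorem 3

The kriging objective equals $s(w)^2=\sum_u\sum_{\mathbf z}w^u(\mathbf z)^2E_u(\mathbf z)^2$. For a rule on $X$ this sum has at most $2^d|X|$ non-zero terms, and $|X|\lesssim(\log C)^d$ by (7). Comparing with (2) and using the Cauchy–Schwarz inequality gives
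$$s(w)\le\eta(w)\lesssim(\log C)^{d/2}s(w).$$
The second inequality, applied to the kriging weights, bounds $|\mu_X-f(\mathbf 0)|$. Together with the lower bound of Theorem 1, it gives $s_X\gtrsim C^{-1/\kappa}(\log C)^{-d/2}$. The first inequality, applied to the rule of Theorem 1, gives $s_{X_C}\lesssim r_\kappa(C)$. ∎

### A.6 Proof of Theorem 4

*Lower bound.* Take $j,k$ attaining $\kappa_*$, and apply Lemma 1 to $B^j\cup B^k$ with $\varepsilon<C^{-1/\kappa_*}$. Split each $D_u$ into the part $D_u'$ on which the envelope of $B^j$ exceeds $\varepsilon$, and the remainder $D_u''$. On $D_u''$ the envelope of $B^k$ exceeds $\varepsilon$.

Then $\varepsilon-\varepsilon\sum_u\mathbb 1_{D_u'}$ belongs to class $j$, and $\varepsilon\sum_u\mathbb 1_{D_u''}$ belongs to class $k$. These two simulators agree on every affordable run, and their limits differ by $\varepsilon$. So the worst-case error is at least $\varepsilon/2$.

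*Upper bound.* Let $f$ belong to class $j$, and suppose that the method selects an interpolant $g$ from class $k$. Then $\kappa(B^k)\le\kappa(B^j)$. The function $(f-g)/2$ belongs to $\mathcal F(A^j\cup A^k,B^j\cup B^k)$ and vanishes on $X_C$. The linear rule of Theorem 1 returns zero on it, so
$$|f(\mathbf 0)-g(\mathbf 0)|\lesssim r_{\kappa(B^j\cup B^k)}(C).$$
Since the exponents are non-negative, the sum of admissible strategies for $B^j$ and $B^k$ is admissible for their union. Hence $\kappa(B^j\cup B^k)\le\kappa(B^j)+\kappa(B^k)\le2\kappa(B^j)$. Also $\kappa(B^j\cup B^k)\le\kappa_*$ by definition. The result follows because $r_\kappa(C)$ increases with $\kappa$ for large $C$. ∎

### A.7 Proofs of Propositions 2 and 3

*Proof of Proposition 2.* The constraint after round $j$ forces the $j$th parameter named to have level at least $1/a_j$. Assigning exactly this level is admissible, because $a_m/a_j\ge1$ for $m\ge j$. The payment is the sum of the levels. ∎

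*Proof of Proposition 3.* Give level 1 to the first parameter that completes a pair, and level 0 to all others. From that round on, the set of named parameters contains this pair, so the strategy is admissible. Naming a pair first forces a payment of at least 1. Hence $\kappa=1$.

Now take a rule (3) with $A=\{\mathbf 0\}$ and worst-case error $\eta$. Applied to a function of $\mathbf m_u$, the summand in (3) vanishes unless $m_i=0$ for all $i\notin u$. The marginal on $u$ is therefore the combination technique for the projection $I_u$ of $I$. Every maximal element of $I_u$ has weight 1 in that rule. By (2), $E_u\le\eta$ at every maximal element of $I_u$.

Let $r=d/2$. We choose indices $i_1,\dots,i_r$, one from each pair, so that for each $j$ some element of $I$ has $x_{i_1},\dots,x_{i_j}\le\eta^{1/2}$. Suppose that $\mathbf m\in I$ has this property for $j-1$, and put
$$u=\{i_1,\dots,i_{j-1}\}\cup\{2j-1,2j\}.$$
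This set contains exactly one whole pair. Take a maximal element of $I_u$ lying above $\mathbf m_u$. At this element the earlier bounds persist, and $x_{2j-1}x_{2j}=E_u\le\eta$. Choose $i_j$ to be the index of the smaller of these two factors.

At $j=r$ we obtain an element of $I$ whose cost is at least $\eta^{-(r-1)/2}\eta^{-1}$. It lies below a maximal element of $I$, which has weight 1 and so must be run. Hence $C\ge\eta^{-(r+1)/2}$, that is, $\eta\ge C^{-4/(d+2)}$. ∎
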